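# How Much Can Model Selection Gain for a Focus Parameter? A Sharp Minimax Bound for Sparse Local Departures in Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In focussed model selection, both the parameter of interest and the observed responses decide which estimator is used. We ask what the second ingredient is worth, in terms of maximal mean squared error. The setting is the Gaussian experiment behind the focussed information criterion, with a linear focus. At most $s$ of the $q$ optional parameters are nonzero, each by at most $b$ times the standard error it has when added alone to the narrow model. The design is arbitrary and may be singular.

For fixed $b$ and growing $s$, we prove that the largest ratio, over all designs and foci, between the risk of the best linear estimator and the minimax risk is $\{1+o(1)\}(\log s/\log\log s)^2$. This limits what any selection or averaging scheme can achieve, however large $q$ is, and a convex programme gives the minimax risk to within that factor. A non-asymptotic bound holds for all $s$ and $b$. For unbounded departures, with the smallest eigenvalue on sets of $2s$ regressors bounded below, one debiasing step is minimax within a factor of order $\log(es)\log(eq/s)$, for each fixed design and each focus.

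KEY WORDS: *debiasing, fixed design, focussed information criterion, linear minimax risk, local misspecification, moment matching, variable selection*

## 1. Introduction and summary

The focussed information criterion (FIC) of Claeskens and Hjort (2003) adapts the estimation method to the question being asked. It also adapts it to the responses, by searching among submodels with estimated biases. These two steps can be separated. A linear estimator may be tailored to the focus and the design without any search, and Section 7.7 of that paper suggests shrinkage as an option when there are many optional parameters. How much is lost by giving up the search? We first review what is known and then describe our answer.

*1.1. Earlier work on the attainable precision.* Hjort and Claeskens (2003) derive limiting risks for general selection and averaging estimators, and Claeskens and Hjort (2026) survey the methods that have followed. To bound all such methods at once one needs minimax theory. Over a convex parameter set, the best affine estimator of a linear functional is within a factor 1.25 of minimax for every design (Ibragimov and Khas'minskii, 1985, Donoho, 1994).

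Variable selection concerns non-convex sets. There the linear minimax risk is that of the convex hull, and can be far above the minimax risk (Cai and Low, 2004). For a union of $M$ convex sets, that paper and Juditsky and Nemirovski (2020) give procedures whose optimality guarantees lose a factor of order $\log M$. With all subsets of size $s$ among $q$ regressors, this factor is of order $s\log(eq/s)$.

Sharper results use special designs. For the identity design, Collier, Comminges and Tsybakov (2017) find the rate for the sum of a sparse vector, and Xie and Huang (2025) treat arbitrary loadings. For correlated regressors there are the debiased estimators of Zhang and Zhang (2014) and Javanmard and Montanari (2014). The lower bounds of Cai and Guo (2017) concern random Gaussian designs, and so do not say what is possible with the design one actually has. Armstrong, Kolesár and Kwon (2020) obtain optimality for fixed designs under convex constraints.

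*1.2. The present paper.* We show that for moderate departures from the narrow model, the sparse class is almost as hard as its convex hull, whatever the design and focus. For fixed $b$, the worst ratio between the linear and unrestricted minimax risks is asymptotic to
$$(\log s/\log\log s)^2 .$$
This is the counterpart, for all-subsets selection, of the constant 1.25 for convex classes. It involves neither the sample size, nor the number of candidate regressors, nor any eigenvalue.

Section 2 sets out the framework. Section 3 states the results, including versions for unbounded departures and unknown $s$. Section 4 has applications, among them a limit to root-$n$ estimation that holds in every fixed design with many regressors. Section 5 discusses the method and its scope, and proofs are in Section 6.

## 2. Estimators and risks in the Gaussian experiment

*2.1. The setup.* We observe
$$Y=U\theta+X\delta+\xi,\qquad \xi\sim{\rm N}_n(0,I), \tag{2.1}$$
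and the focus is $\mu=\alpha^{\rm t}\theta+\omega^{\rm t}\delta$. Write $\beta=(\theta,\delta)$ and $A=(U,X)$, and let $|\cdot|$ denote Euclidean length. The protected parameter $\theta$ lies in a nonempty convex set $\mathcal C=-\mathcal C$, usually $\mathbb R^p$. The only requirement on the columns $x_1,\ldots,x_q$ of $X$ is the choice of scale $|x_j|\le1$.

For $1\le s\le q$ and $b>0$, let $B(s,b)$ consist of the vectors with at most $s$ nonzero components, all in $[-b,b]$. The parameter set is $\Theta=\mathcal C\times B(s,b)$. Note that
$${\rm conv}\,B(s,b)=\Big\{v\colon \max_j|v_j|\le b,\ \sum_j|v_j|\le sb\Big\}.$$

Model (2.1) is exact for normal linear regression with known variance. It is also the limit experiment for the locally misspecified likelihood models of Claeskens and Hjort (2003). After orthogonalising, their setting has $\mathcal C=\mathbb R^p$, $U$ of full column rank, $U^{\rm t}X=0$ and $X^{\rm t}X=K^{-1}$. Our $\omega$ is then theirs up to sign, and $\tau_0^2=\alpha^{\rm t}(U^{\rm t}U)^{-1}\alpha$ is the narrow model variance. If $|x_j|=1$, the unit for $\delta_j$ is its standard error in the model that adds this parameter alone.

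*2.2. Two minimax risks.* Let
$$R(s,b)=\inf_{\widehat\mu}\sup_{\beta\in\Theta}{\rm E}_\beta(\widehat\mu-\mu)^2 ,$$
the infimum being over all estimators. Let $L(s,b)$ be the same quantity for linear estimators $a^{\rm t}Y$. With $\|r\|_{(s)}$ the sum of the $s$ largest $|r_j|$,
$$L(s,b)=\min_a\Big[\,|a|^2+\Big\{\sup_{\theta\in\mathcal C}(\alpha-U^{\rm t}a)^{\rm t}\theta+b\,\|\omega-X^{\rm t}a\|_{(s)}\Big\}^2\Big]. \tag{2.2}$$
This is a convex programme. We assume that its value is finite, which holds for example when $U$ has full column rank. Clearly $L$ increases in both arguments, and
$$L(s,tb)\le t^2L(s,b)\quad(t\ge1),\qquad L(s',b)\le(s'/s)^2L(s,b)\quad(s'\ge s). \tag{2.3}$$

For any symmetric parameter set, the linear minimax risk has the dual form
$$L=\sup_{\beta\in{\rm conv}\,\Theta}\frac{\mu(\beta)^2}{1+|A\beta|^2}. \tag{2.4}$$
This is the hardest one-dimensional subfamily formula (Donoho, 1994, Cai and Low, 2004); a short proof is recalled in Section 6.1. Dividing a near-maximiser by $(1+|A\beta|^2)^{1/2}$ shows that
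$$\sup\{\mu(\beta)\colon \beta\in{\rm conv}\,\Theta,\ |A\beta|\le1\}\ge L^{1/2}. \tag{2.5}$$

## 3. The gain from data-driven selection

*3.1. A bound for every design.* Put $\ell=\log(es)$ and
$$g=g(s,b)=\begin{cases}1+\ell/\log(e\ell/b^2)&\text{if }b^2\le\ell,\\ b\,\ell^{1/2}&\text{if }b^2>\ell.\end{cases}$$
Below, $c_1,c_2,\ldots$ are positive absolute constants.

RESULT 1. *In the setting of Section 2, for every design, focus, $s$ and $b$,*
$$c_1L(s,b/g)\le R(s,b)\le L(s,b)\le g^2L(s,b/g).$$

Up to a constant, then, the most that a nonlinear method can achieve is what a linear method would achieve if the departures were $g$ times smaller.

*3.2. The exact worst case.* Let $\Gamma(s,b)$ be the supremum of $L(s,b)/R(s,b)$ over all dimensions, designs, sets $\mathcal C$ and foci with $0<L<\infty$.

RESULT 2. *Let $s\to\infty$, with $b$ bounded away from zero and $b^2=o(\log s)$. Then*
$$\Gamma(s,b)=\{1+o(1)\}\Big\{\frac{\log s}{\log(b^{-2}\log s)}\Big\}^2 .$$
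*In particular $\Gamma(s,b)\sim(\log s/\log\log s)^2$ for fixed $b$. The same holds if the supremum is restricted to $\mathcal C=\mathbb R^p$ and designs $A$ of full column rank.*

The gain from looking at the responses is therefore unbounded, but it grows very slowly. For fixed $b$ its leading term does not depend on $b$.

*3.3. Departures of any size.* When $b=\infty$, large coefficients have to be located, and a linear estimator no longer suffices in general. Let $L_1(t)$ be the linear minimax risk over $\mathcal C\times\{\|\delta\|_1\le t\}$. It is given by (2.2) with $t\|\omega-X^{\rm t}a\|_\infty$ as the last term.

RESULT 3. *For every design and focus,*
$$R(s,\infty)\ge c_2L_1\big(s/\{\log(es)\}^{1/2}\big). \tag{3.1}$$
*Suppose in addition that $\mathcal C=\mathbb R^p$, $U^{\rm t}X=0$, and $|Xv|\ge\kappa|v|$ for all $v$ with at most $2s$ nonzero components, where $\kappa>0$. Let $\widehat\delta$ be a least squares estimate with at most $s$ nonzero components, and let $a$ attain $L_1(t)$ for $t=\kappa^{-1}s\{\log(eq/s)\}^{1/2}$. Then the estimator*
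$$\widehat\mu=\omega^{\rm t}\widehat\delta+a^{\rm t}(Y-X\widehat\delta)$$
*has maximal risk over $\mathcal C\times B(s,\infty)$ at most*
$$c_3L_1(t)\le c_4\,\kappa^{-2}\log(es)\log(eq/s)\,R(s,\infty).$$

The estimator and its upper bound follow the usual debiasing argument. The new part is (3.1). It shows, design by design and focus by focus, that more elaborate corrections can save only logarithmic factors when $\kappa$ is bounded below.

*3.4. Unknown sparsity.* Return to a given finite $b$. For $k=0,\ldots,\lceil\log_2q\rceil$, let $s_k=\min(2^k,q)$, and let $\widehat\mu_k$ be the linear estimator attaining $L_k=L(s_k,b)$. Start with $\widehat\mu_0$. For $k=1,2,\ldots$ in turn, move the current value to the nearest point of the interval
$$\widehat\mu_k\pm3\{(k+1)L_k\}^{1/2}.$$
Call the final value $\mu^*$. This is a variant of the method of Lepski (1990).

RESULT 4. *For every design and focus, and simultaneously for all $s\le q$, the maximal risk of $\mu^*$ over $\mathcal C\times B(s,b)$ is at most*
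$$136\,\ell\,L(s,b)\le c_5\,\ell\,g^2R(s,b).$$

For bounded $b$, about $\log_2q$ linear estimators thus match the maximal risk of any procedure built on the $2^q$ submodels, at every sparsity level, within a power of $\log(es)$.

## 4. Illustrations and applications

*4.1. Root-$n$ estimation in a fixed design.* Take the focus $\mu=\delta_j$. Any $2n$ columns of $X$ have a null space of dimension at least $n$. The projection $\Pi$ on that space has trace at least $n$, so $\Pi_{jj}\ge\frac12$ for some $j$ among these columns. The $j$th column $v$ of $\Pi$, padded with zeros, satisfies
$$Xv=0,\qquad v_j=\Pi_{jj},\qquad \|v\|_1\le(2n\Pi_{jj})^{1/2}.$$
Hence $L_1(t)\ge t^2/(4n)$ by (2.4). By (3.1), in every design and for all but at most $2n-1$ indices $j$,
$$R(s,\infty)\ge\frac{c_2s^2}{4n\log(es)}.$$

On the usual regression scale, with regressors of length at most $\sqrt n$ and unit error variance, this bound is divided by $n$. None of those coefficients can therefore be estimated uniformly at rate $\sqrt n$, in mean square, when $s/(n\log n)^{1/2}\to\infty$.

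For Gaussian regressors with known covariance, root-$n$ inference is possible at much larger $s$ when probabilities are averaged over the design (Cai and Guo, 2017, Javanmard and Montanari, 2018). There is no contradiction, since in that formulation the least favourable coefficients cannot depend on the realised design.

*4.2. The FIC itself.* In the limit experiment, the FIC score of a submodel is its squared distance from the full model estimate plus a nonnegative penalty. The full model scores $2\omega^{\rm t}K\omega$. Whenever it is a candidate, the selected estimate therefore lies within $(2\omega^{\rm t}K\omega)^{1/2}$ of the full one. With $N$ standard normal, the risk at every $\delta$ is at least
$$\tau_0^2+\omega^{\rm t}K\omega\;{\rm E}(|N|-\sqrt2)_+^2\ge\tau_0^2+0.056\,\omega^{\rm t}K\omega .$$

For $K=I$ and $\omega=(1,\ldots,1)^{\rm t}$ this is $\tau_0^2+0.056\,q$, whereas $L(s,b)\le\tau_0^2+s^2b^2$. So the FIC can lose a factor of order $q$ against the focussed linear estimator. By Result 1, neither it nor any modification of it can gain more than a factor $g^2/c_1$ in maximal risk.

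*4.3. Well-conditioned designs.* In the setting of Claeskens and Hjort (2003), let $\chi$ be the condition number of $K$. We prove in Section 6.7 that
$$L(s,b)\le C_b\{\log(e\chi)\}^2R(s,b), \tag{4.1}$$
where $C_b$ depends on $b$ only. For fixed $b$, an unbounded gain from data-driven selection thus requires ill-conditioned designs.

## 5. Discussion

*5.1. The idea of the lower bound.* A point $v$ of the convex hull may be hard to detect because $Xv$ is small, but it need not be sparse. We write a shrunken $v$ as the mean of a sparse random vector $v+W$. The components of $W$ are independent, and their odd moments vanish up to order $m$. The data can then hardly tell $v+W$ from its negative. Bernstein's inequality for polynomials shows that shrinking by a factor of about $m$ is enough.

Moment matching against polynomial approximation goes back to Lepski, Nemirovski and Spokoiny (1999), and Cai and Low (2011) found the ratio $\log n/\log\log n$ in estimating an $\ell_1$ norm. Our extremal example is a bounded version of the problem of estimating a location under sparse shifts. See Cai and Jin (2010), Kotekal and Gao (2024), and Carpentier, Delattre, Roquain and Verzelen (2021), who use Chebyshev polynomials there.

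What is added here is a construction that works for all designs. To reach the exact constant, we give a few well-chosen regressors small Gaussian coefficients, which masks the strong correlations among the others. This step is a linear-algebraic relative of the pinning lemma of Montanari (2008).

*5.2. Blocks of parameters.* Suppose each $\delta_j$ is a vector in $b\,\mathcal C_j$, with design block $X_j$, and at most $s$ blocks are nonzero. Let $\mathcal C_j$ be compact, convex and symmetric, with $|X_ju|\le1$ on $\mathcal C_j$. Every point of the convex hull has blocks $t_ju_j$, with $u_j\in\mathcal C_j$ and $(t_j)\in{\rm conv}\,B(s,b)$. Fixing the $u_j$ gives a subproblem of the form (2.1), and by (2.4) the linear minimax risk is the supremum over these subproblems. Result 1 and the upper bound in Result 2 therefore hold for blocks too.

*5.3. What is not claimed.* The results concern maximal risk, and selection may gain much more at individual parameter values. They cover lists containing all subsets of a given size, and not arbitrary structured lists. Result 2 identifies the worst ratio over designs; it does not determine the ratio for each design. Finally, a logarithmic gap remains in Result 3, and we do not claim that the extra factor $\ell$ in Result 4 is needed.

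## 6. Proofs of the results

*6.1. Preliminaries.* To prove (2.4), call its right side $L^*$. If $a^{\rm t}Y$ has maximal absolute bias $d$, then $|\mu(\beta)|\le|a||A\beta|+d$ on the convex hull. Hence $L^*\le|a|^2+d^2$.

Conversely, the convex set $\{(A\beta,\mu(\beta))\colon\beta\in{\rm conv}\,\Theta\}$ misses the open convex set $\{(y,z)\colon z>(L^*)^{1/2}(1+|y|^2)^{1/2}\}$. A separating hyperplane cannot be vertical, so it has the form $z=a^{\rm t}y+d$, with $d\ge0$. By symmetry $a^{\rm t}Y$ has absolute bias at most $d$. Also $a^{\rm t}y+d\le(L^*)^{1/2}(1+|y|^2)^{1/2}$ for all $y$, which forces $|a|^2+d^2\le L^*$.

Next, put $e_w=\exp(w^{\rm t}\xi-\frac12|w|^2)$. Then ${\rm E}f(w+\xi)={\rm E}f(\xi)e_w$ and ${\rm E}e_we_{w'}=\exp(w^{\rm t}w')$. If $\widehat\mu$ has risk at most $R$ at $\beta$, the Cauchy–Schwarz inequality gives, for every $y$,
$${\rm E}|\widehat\mu(y+\xi)-\mu(\beta)|\le R^{1/2}\exp(\tfrac12|A\beta-y|^2). \tag{6.1}$$

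LEMMA 1. *Let $m$ be odd, $|v|<c$ and $\pi\ge m|v|/(c-|v|)$. There is a nonnegative measure $\nu$ on $[-c,c]$, of mass $\pi$, with $\int u^k\,{\rm d}\nu=v^k$ for all odd $k\le m$.*

*Proof.* Let $P$ be an odd polynomial of degree at most $m$ with $|P|\le1$ on $[-c,c]$. Bernstein's inequality states that $|P'(u)|\le m(c^2-u^2)^{-1/2}$ for $|u|<c$. Since $P(0)=0$, we get $|P(v)|\le\pi$. By the Hahn–Banach and Riesz theorems, $P\mapsto P(v)$ is represented on these polynomials by a signed measure of total variation at most $\pi$. Reflect its negative part about zero and count it as positive, which leaves odd moments unchanged. Then add mass at zero to bring the total to $\pi$. ■

Given such $v_j,\pi_j,\nu_j$, with common $m$ and $c$, define independent variables $W_j$ as follows. With probability $1/(1+\pi_j)$ set $W_j=-v_j$ and $I_j=1$. Otherwise draw $W_j$ from $\nu_j/\pi_j$ and set $I_j=0$. All odd moments of $W_j$ up to order $m$ vanish. The case $k=1$ of Lemma 1 also gives
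$$|v_j|\le c\pi_j,\qquad {\rm E}W_j^2\le v_j^2+c^2\pi_j\le2c^2\pi_j. \tag{6.2}$$

LEMMA 2. *If all $|x_j|\le1$ and $m\ge4c^2$, the total variation distance between the laws of $XW+\xi$ and $-XW+\xi$ is at most*
$$3H(4ec^2/m)^{m/2},\qquad\text{where }H^2=\sum_{i,j}\pi_i\pi_j(x_i^{\rm t}x_j)^2 .$$

*Proof.* Let $\sigma_j$ be the law of $W_j$ minus the law of $-W_j$. It annihilates all polynomials of degree at most $m$. Independently for each $j$, let $V_j=W_j$ with probability $t$, and $V_j=-W_j$ otherwise. For measurable $f$ with values in $[0,1]$,
$$\frac{\rm d}{{\rm d}t}{\rm E}f(XV+\xi)=\sum_j{\rm E}\int f\{XV+(u-V_j)x_j+\xi\}\,\sigma_j({\rm d}u).$$
The $j$th integral does not depend on $(V_j,I_j)$. We may therefore multiply it by $(1+\pi_j)I_j$, which has mean one. The derivative becomes ${\rm E}f(XV+\xi)Q$, where
$$Q=\sum_j(1+\pi_j)I_j\int e_{(u-V_j)x_j}\,\sigma_j({\rm d}u).$$
Expanding the exponential gives
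$${\rm E}(Q^2\,|\,V,I)=\sum_{k\ge0}\frac1{k!}\sum_{i,j}d_{ik}d_{jk}(x_i^{\rm t}x_j)^k,\qquad d_{jk}=(1+\pi_j)I_j\int(u-V_j)^k\sigma_j({\rm d}u).$$
Here $d_{jk}=0$ for $k\le m$. When $I_j=1$ we have $V_j=\pm v_j$, so for $k>m$, by (6.2),
$$|d_{jk}|\le(2|v_j|)^k+2\pi_j(2c)^k\le3\pi_j(2c)^k .$$
For these $k$ we also have $|x_i^{\rm t}x_j|^k\le(x_i^{\rm t}x_j)^2$. Thus
$${\rm E}Q^2\le9H^2\sum_{k>m}\frac{(4c^2)^k}{k!}\le9H^2(4ec^2/m)^m .$$
The derivative is at most $({\rm E}Q^2)^{1/2}$ in absolute value. Integrate over $0\le t\le1$. ■

For an index set $S$ and $\tau>0$, put
$$\Sigma_S=I+\tau^2\sum_{j\in S}x_jx_j^{\rm t},\qquad H_S^2=\sum_{i,j}\pi_i\pi_j(x_i^{\rm t}\Sigma_S^{-1}x_j)^2 .$$

LEMMA 3. *Let $0\le\pi_j\le1$, $\sum_j\pi_j\le s$ and $0<\varepsilon\le1$. Some $S$ with at most $\varepsilon s/2$ elements has $H_S^2\le3(1+\tau^{-2})s/\varepsilon$.*

*Proof.* Let $\Phi(S)=\sum_i\pi_ix_i^{\rm t}\Sigma_S^{-1}x_i$, which lies in $[0,s]$, and let $h_j=\sum_i\pi_i(x_i^{\rm t}\Sigma_S^{-1}x_j)^2$. By the Sherman–Morrison formula, adding a new index $j$ to $S$ lowers $\Phi$ by
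$$h_j/(\tau^{-2}+x_j^{\rm t}\Sigma_S^{-1}x_j)\ge h_j/(1+\tau^{-2}).$$
Start with the empty set, and keep adding an index $j\notin S$ with $h_j>2(1+\tau^{-2})/\varepsilon$ as long as there is one. This stops within $\varepsilon s/2$ steps. At that point
$$\sum_{j\notin S}\pi_jh_j\le2(1+\tau^{-2})s/\varepsilon .$$
Since $\sum_{j\in S}x_jx_j^{\rm t}\preceq\tau^{-2}\Sigma_S$, we also have $\sum_{j\in S}\pi_jh_j\le\tau^{-2}\Phi(S)\le\tau^{-2}s$. Add the two bounds. ■

*6.2. The main inequality.* Write $R=R(s,b)$ and $L=L(s,b)$.

LEMMA 4. *Let $0<\varepsilon\le\frac18$, and let $m\ge\max(1/\varepsilon,4b^2)$ be odd. Suppose that*
$$\eta=(\theta_0,v)\in\mathcal C\times{\rm conv}\,B(s,(1-4\varepsilon)b/m),\qquad |A\eta|\le1 .$$
*Put $\pi_j=m|v_j|/\{(1-3\varepsilon)b\}$ and $\tau=\varepsilon b/(2\ell^{1/2})$. Then $\pi_j\le1$ and $\sum_j\pi_j\le(1-\varepsilon)s$. For every $S$ with at most $\varepsilon s/2$ elements,*
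$$\mu(\eta)\le R^{1/2}\exp(\tfrac12|A\eta|^2)+(6\Delta L)^{1/2},\qquad \Delta=3H_S\Big(\frac{4eb^2}m\Big)^{m/2}+\frac{10}{\varepsilon^2s}. \tag{6.3}$$

*Proof.* The claims about $\pi_j$ follow from $(1-4\varepsilon)/(1-3\varepsilon)\le1-\varepsilon$.

We first construct a prior. Take $c=(1-2\varepsilon)b$. Since $|v_j|\le\varepsilon b$, Lemma 1 applies and provides $W$. Independently, let the $G_j$ be independent ${\rm N}(0,\tau^2)$ for $j\in S$, and zero otherwise. Set
$$\beta=(\theta_0,\,v+W+G),\qquad Z=X(W+G)+\xi=A\beta-A\eta+\xi .$$
The component $v_j+W_j$ vanishes when $I_j=1$. Hence $\beta\in\Theta$ provided that
$$\sum_j(1-I_j)\le(1-\varepsilon/2)s\qquad\text{and}\qquad\max_j|G_j|\le\varepsilon b .$$
The sum has mean at most $(1-\varepsilon)s$ and variance at most $s$. Chebyshev's inequality and the normal tail bound give
$$\Pr\{\beta\notin\Theta\}\le4/(\varepsilon^2s)+\varepsilon s\,e^{-2\ell}\le5/(\varepsilon^2s).$$

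The vector $XG+\xi$ is ${\rm N}_n(0,\Sigma_S)$. Apply Lemma 2 to the columns $\Sigma_S^{-1/2}x_j$, which have length at most one. The total variation distance $d_{\rm TV}$ between the laws of $Z$ and $-Z$ then satisfies
$$d_{\rm TV}+2\Pr\{\beta\notin\Theta\}\le\Delta. \tag{6.4}$$

The focus is random under this prior. To control its fluctuation, let $a$ attain (2.2), put $r=\omega-X^{\rm t}a$, and consider
$$\Xi=\mu(\beta)-a^{\rm t}Z=\mu(\eta)+r^{\rm t}W+r^{\rm t}G-a^{\rm t}\xi .$$
It has mean $\mu(\eta)$, and $\mu(\eta)^2\le2L$ by (2.4). By (2.2), both $|a|^2$ and $b^2\|r\|_{(s)}^2$ are at most $L$. Both $\sum_j\pi_jr_j^2$ and $\sum_{j\in S}r_j^2$ are at most the sum of the $s$ largest $r_j^2$, and hence at most $\|r\|_{(s)}^2$. With (6.2) and $\tau\le b$, the three independent random terms have variances at most $2L$, $L$ and $L$. So ${\rm E}\Xi^2\le6L$.

Now let $\widehat\mu$ have maximal risk $R'<\infty$ on $\Theta$, and define the odd function
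$$F(z)=\tfrac12\{\widehat\mu(z)-\widehat\mu(-z)\}-a^{\rm t}z .$$
When $\beta\in\Theta$, applying (6.1) at $\beta$ and at $-\beta$ gives
$${\rm E}\{|F(Z)-\Xi|\mid\beta\}\le(R')^{1/2}\exp(\tfrac12|A\eta|^2).$$
Let $[x]_M$ be $x$ truncated to $[-M,M]$. Oddness gives ${\rm E}[F(Z)]_M\le Md_{\rm TV}$. Truncation is a contraction, and $x\le[x]_M+x^2/(4M)$ for all $x$. With (6.4) we obtain
$$\mu(\eta)={\rm E}\Xi\le(R')^{1/2}\exp(\tfrac12|A\eta|^2)+M\Delta+\frac{3L}{2M}.$$
Minimise over $M$, and let $R'$ decrease to $R$. ■

*6.3. Proof of Result 1.* Only the first inequality needs proof. Suppose first that $b^2\le\ell$, and put $y=\log(e\ell/b^2)\ge1$. Let $m$ be the least odd integer not below $8+30\ell/y$. Then $m\le\min(30g,40\ell)$, and
$$\frac m{4eb^2}\ge\frac{30}{4e^2}\,\frac{e^y}y\ge e^{y/2},\qquad\text{so that}\qquad\Big(\frac{4eb^2}m\Big)^{m/2}\le e^{-my/4}\le s^{-7}.$$

Use Lemma 4 with $\varepsilon=\frac18$ and $S$ empty. Since $H_S\le s$, we have $\Delta\le643/s$. Hence $24m^2\Delta\le\frac14$ for all $s\ge s_0$, an absolute constant.

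Put $L_*=L(s,b/(2m))$, so that $L\le4m^2L_*$. Apply (2.5) to the smaller class and take the supremum over $\eta$ in (6.3). For $s\ge s_0$ this gives
$$L_*^{1/2}\le(eR)^{1/2}+\tfrac12L_*^{1/2},\qquad\text{that is,}\qquad L_*\le4eR. \tag{6.5}$$
Since $L(s,b/g)\le60^2L_*$ by (2.3), this settles the case $s\ge s_0$.

For $s<s_0$, take any $(\theta_0,v)\in{\rm conv}\,\Theta$ with $|U\theta_0+Xv|\le1$. Choose $\delta\in B(s,b)$ with $\omega^{\rm t}\delta\ge\omega^{\rm t}v$. The point $\beta=(\theta_0,\delta)/(1+2sb)$ lies in $\Theta$ and has $|A\beta|\le1$. Inequality (6.1) with $y=0$, used at $\beta$ and at the origin, gives $\mu(\beta)\le3R^{1/2}$. By (2.5), $L\le9(1+2sb)^2R$, and $sb$ is bounded by an absolute constant in this case.

Finally, if $b^2>\ell$, use $R(s,b)\ge R(s,\ell^{1/2})$ and $g(s,\ell^{1/2})\le2\ell$. The case already proved and (2.3) bound $R(s,b)$ below by a constant times $L(s,\ell^{-1/2})=L(s,b/g)$. ■

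*6.4. Proof of Result 2.* Put $m_0=\log s/\log(b^{-2}\log s)$. Under the assumptions, $m_0\to\infty$, $m_0/b^2\to\infty$ and $m_0=o(\log s)$. If $m\sim\lambda m_0$ for fixed $\lambda>0$, then $\log(m/b^2)\sim\log(b^{-2}\log s)$. Thus, for every fixed $C>0$,
$$(Cm/b^2)^m=s^{\lambda+o(1)}. \tag{6.6}$$
Fix $0<\varepsilon\le\frac18$.

For the upper bound, take odd $m\sim(1+\varepsilon)m_0$. Let $\beta_0\in{\rm conv}\,\Theta$ have $|A\beta_0|\le1$. Apply Lemma 4 to $\eta=(1-4\varepsilon)\beta_0/m$, with $S$ from Lemma 3. Then $H_S^2=O(s\log s)$, so $\Delta\le s^{-\varepsilon/2+o(1)}$ by (6.6). In particular $m^2\Delta\to0$, uniformly over designs, foci and $\beta_0$. By (2.5) and (6.3),
$$(1-4\varepsilon)L^{1/2}\le m\exp\{1/(2m^2)\}R^{1/2}+o(1)L^{1/2}.$$
It follows that $\limsup\Gamma^{1/2}/m_0\le(1+\varepsilon)/(1-4\varepsilon)$.

For the lower bound, take odd $m\sim(1-\varepsilon)m_0$ and $q=sm^4$. Consider the nonsingular design
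$$Y_0=(m^3/b)\,\theta+\xi_0,\qquad Y_j=\theta+\delta_j+\xi_j\quad(j=1,\ldots,q),$$
with $\theta\in\mathbb R$ and focus $\mu=\theta$. Inserting $\theta=b/m^4$ and $\delta_j=-b/m^4$ in (2.4) gives
$$L^{1/2}\ge\{1-o(1)\}\,b/m^4. \tag{6.7}$$

We construct a better nonlinear estimator. Let $c=(1+\varepsilon)b$, and let $P(x)=\pm(c/m)T_m(x/c)$, where $T_m$ is the Chebyshev polynomial and the sign makes $P'(0)=1$. For $|x|\le c$ we have $P(x)=(c/m)\sin\{m\arcsin(x/c)\}$, and hence
$$|P(x)|\le\min(|x|,c/m),\qquad|P(x)-x|\le2m^2|x|^3/c^2. \tag{6.8}$$

Replace each power $x^k$ in $P$ by the monic Hermite polynomial of degree $k$, and call the result $\widetilde P$. For standard normal $N$,
$${\rm E}\widetilde P(x+N)=P(x),\qquad{\rm E}\widetilde P(x+N)^2=\sum_k\frac{P^{(k)}(x)^2}{k!}={\rm E}|P(x+\zeta)|^2,$$
where $\zeta$ is a standard complex normal, with ${\rm E}|\zeta|^{2k}=k!$. For complex $z$ one has $|T_m(z)|\le(1+2|z|)^m$. By Minkowski's inequality and (6.6), for $|x|\le c$,
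$${\rm E}\widetilde P(x+N)^2\le c^2(3+2m^{1/2}/b)^{2m}=b^2s^{1-\varepsilon+o(1)}. \tag{6.9}$$

Use the pilot $\widetilde\theta=bY_0/m^3$, and define
$$\widehat\theta=\widetilde\theta+[\bar P]_{\varepsilon b},\qquad\bar P=q^{-1}\sum_{j=1}^q\widetilde P(Y_j-\widetilde\theta).$$
The pilot error $u=\theta-\widetilde\theta$ is ${\rm N}(0,b^2/m^6)$, independent of $\xi_1,\ldots,\xi_q$.

When $|u|\le\varepsilon b$, we have $|\widehat\theta-\theta|\le|\bar P-u|$ and $|u+\delta_j|\le c$ for all $j$. Given such a $u$, the variance of $\bar P$ is at most $b^2s^{-\varepsilon+o(1)}$, by (6.9). At most a fraction $m^{-4}$ of the $\delta_j$ are nonzero, so (6.8) gives
$$|{\rm E}(\bar P\,|\,u)-u|\le2m^2|u|^3/b^2+m^{-4}(c/m+|u|).$$
The right side has root mean square at most $c/m^5+O(b/m^7)$.

When $|u|>\varepsilon b$, the error is at most $2|u|\le2|u|^3/(\varepsilon b)^2$, which has root mean square $O(b/m^9)$. Altogether,
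$$R^{1/2}\le\{1+\varepsilon+o(1)\}\,b/m^5 .$$
With (6.7), $\liminf\Gamma^{1/2}/m_0\ge(1-\varepsilon)/(1+\varepsilon)$. Let $\varepsilon\to0$ in both bounds. ■

*6.5. Proof of Result 3.* For $s=1$ we have $L_1(1)=L(1,1)$, and (3.1) follows from Result 1 with $b=2$. Let $s\ge2$ and $k=\lfloor s/2\rfloor\ge s/3$. Take any $\beta_0=(\theta_0,v)$ with $\theta_0\in\mathcal C$ and $\|v\|_1\le s\ell^{-1/2}$.

Let $S$ index the $k$ largest $|v_j|$. Move these coordinates into the protected part, restricting them to the segment between $-v_S$ and $v_S$. Denote the risks of this new problem by $R'$ and $L'$. The remaining part of $v$ lies in ${\rm conv}\,B(k,3\ell^{-1/2})$. For any $b>\ell^{1/2}$, Result 1, (2.3) and (2.4) give
$$R(s,\infty)\ge R'(k,b)\ge c_1L'(k,\ell^{-1/2})\ge\frac{c_1}9\,\frac{\mu(\beta_0)^2}{1+|A\beta_0|^2}.$$
Taking the supremum over $\beta_0$ proves (3.1).

For the upper bound, finite bias forces $U^{\rm t}a=\alpha$. With $r=\omega-X^{\rm t}a$,
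$$\widehat\mu-\mu=a^{\rm t}\xi+r^{\rm t}(\widehat\delta-\delta).$$
For each set $S$ of size $s$, let $\Pi_S$ project on the columns indexed by $S$ or by the support of $\delta$. The least squares property gives $|X(\widehat\delta-\delta)|\le2\max_S|\Pi_S\xi|$. Since ${\rm E}\exp(\frac14|\Pi_S\xi|^2)\le2^s$, Jensen's inequality gives
$${\rm E}\max_S|\Pi_S\xi|^2\le4\log\Big\{2^s\binom qs\Big\}\le7s\log(eq/s).$$
Also $\|\widehat\delta-\delta\|_1^2\le2s\kappa^{-2}|X(\widehat\delta-\delta)|^2$, so ${\rm E}\|\widehat\delta-\delta\|_1^2\le56t^2$. The risk is therefore at most $2|a|^2+112\,t^2\|r\|_\infty^2\le112L_1(t)$. Finally $L_1(t)\le\kappa^{-2}\ell\log(eq/s)\,L_1(s\ell^{-1/2})$, and (3.1) applies. ■

*6.6. Proof of Result 4.* Let $k$ be least with $s_k\ge s$. Then $k+1\le2\ell$ and $L_k\le4L(s,b)$. After stage $k$ the error is at most
$$|\widehat\mu_k-\mu|+3\{(k+1)L_k\}^{1/2},$$
which has mean square at most $16(k+1)L_k$.

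Projection on an interval leaves an error no larger than the maximum of the previous error and the distance from $\mu$ to the interval. For $i>k$ we have $|\widehat\mu_i-\mu|\le L_i^{1/2}(1+|N_i|)$, with $N_i$ standard normal. The distance from $\mu$ to the $i$th interval is thus at most $L_i^{1/2}\{|N_i|-2(i+1)^{1/2}\}_+$.

Now ${\rm E}(|N|-x)_+^2\le\exp(-\frac12x^2)$ for $x\ge0$, and $L_i\le4^iL_0$ by (2.3). The mean squares of these distances sum to at most $L_0\sum_{i\ge0}4^ie^{-2(i+1)}\le L_0$. The risk is hence at most $17(k+1)L_k\le136\,\ell\,L(s,b)$. Result 1 gives the last inequality. ■

*6.7. Proof of (4.1).* Use Lemma 4 with $\varepsilon=\frac18$ and $S$ empty. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $X^{\rm t}X$. Since $U^{\rm t}X=0$, we have $|Xv|\le|A\eta|\le1$, so $|v|^2\le1/\lambda_-$. The symmetric matrix with entries $(x_i^{\rm t}x_j)^2$ has row sums at most $\lambda_+$. Therefore
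$$H_S^2\le\lambda_+\sum_j\pi_j^2\le4m^2\chi/b^2 .$$

We can consequently choose an odd $m\ge\max(8,4e^3b^2)$, at most $\log(e\chi)$ times a constant depending on $b$, for which the first term of $\Delta$ is at most $1/(200m^2)$. If also $640/s\le1/(200m^2)$, then $24m^2\Delta\le\frac14$, and the argument for (6.5) gives $L\le16e\,m^2R$. Otherwise $s<128000\,m^2$. In that case $g(s,b)$ is at most $m$ times a constant depending on $b$, and Result 1 applies. ■
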